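\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}

\title{A short convergence proof for forward-backward algorithms\\
with different inertial terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of L\'aszl\'o's theorems on the convergence
and the convergence rates of two inertial forward-backward algorithms for
non-convex minimization. The proof rests on one alternative: either a step removes
a fixed fraction of the remaining energy, or the objective gap at the new iterate
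is at least half of that energy. In both cases the length of the step is bounded
by a telescoping difference. Convergence then follows from the monotonicity of one
real sequence, and the rates from an explicit first-order recurrence. The whole
range of parameters is covered at once. The Kurdyka-{\L}ojasiewicz property is
needed only for the objective function and only at one cluster point. The
objective need not be bounded from below, and the inertial parameters need not
converge.
\end{abstract}

{\bf Key words:} inertial forward-backward algorithm; non-convex optimization;
Kurdyka-{\L}ojasiewicz inequality; finite length; convergence rate

{\bf AMS subject classifications:} 90C26; 90C30; 65K10

\section{Introduction}

Throughout, $f:\R^m\to\R\cup\{+\infty\}$, $m\ge1$, is proper and lower
semicontinuous, $g:\R^m\to\R$ is differentiable, and $L_g>0$ is a Lipschitz
constant of $\nabla g$. The problem under study is
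\begin{equation}\label{problem}
\inf_{x\in\R^m}F(x),\qquad F=f+g.
\end{equation}
L\'aszl\'o \cite{L} approached it by the following scheme, with step size $s>0$
and starting points $x_{-1}=x_0\in\R^m$:
\begin{equation}\label{scheme}
\left\{\begin{aligned}
y_n&=x_n+\alpha_n(x_n-x_{n-1}),\\
z_n&=x_n+\beta_n(x_n-x_{n-1}),\\
x_{n+1}&\in\argmin_{y\in\R^m}\Big\{f(y)+\langle\nabla g(z_n),y-y_n\rangle
 +\frac1{2s}\|y-y_n\|^2\Big\}.
\end{aligned}\right.
\end{equation}
He assumes that $\alpha_n\to\alpha\in\R$ and $\beta_n\to\beta\in\R$, and
distinguishes two algorithms:
\[
\begin{array}{llll}
\text{(PADISNO)}& f\text{ bounded from below},& |\alpha|<\frac12,&
 0<s<\dfrac{1-2|\alpha|}{L_g(2|\beta|+1)};\\[3mm]
\text{(c-PADISNO)}& f\text{ convex},& |\alpha|<1,&
 0<s<\dfrac{2(1-|\alpha|)}{L_g(2|\beta|+1)}.
\end{array}
\]
For concave $g$ he allows $2|\beta|+1$ to be replaced by $2|\beta|$ in both bounds.

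These four settings are instances of one condition. Put $\kappa=2$ if $f$ is
convex and $\kappa=1$ otherwise. Put $\ell=0$ if $g$ is concave and $\ell=L_g$
otherwise. Our only requirement on the parameters is
\begin{equation}\label{cond}
\boxed{\ \limsup_{n\to+\infty}\Big(\frac{|\alpha_n|}{s}+L_g|\beta_n|\Big)
 <p:=\frac{\kappa}{2s}-\frac{\ell}{2}.\ }
\end{equation}
For convergent parameters it reads $s(2L_g|\beta|+\ell)<\kappa-2|\alpha|$, so it
holds in each of the four settings.

We recall how schemes of this kind have been analyzed. The case
$\alpha_n=\beta_n=0$ is covered by the abstract theorem of Attouch, Bolte and
Svaiter \cite{ABS}. Bolte, Sabach and Teboulle \cite{BST} shortened the argument
for bounded sequences by making the Kurdyka-{\L}ojasiewicz (KL) inequality uniform
on the set of cluster points. The rates go back to Attouch and Bolte \cite{AB}.
With inertia the values $F(x_n)$ need not decrease, and the usual remedy is to run
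the same argument for a function on a product space, such as
\begin{equation}\label{H}
H(x,y)=F(x)+\tfrac12\|y-x\|^2.
\end{equation}
This is done in \cite{OCBP,BCL} for $\beta_n=0$, in \cite{JLL} for $f=0$, in
\cite{LFP,JM} for multi-step schemes, and in an abstract setting in \cite{Ochs}.
The global convergence theorems of \cite{LFP,Ochs} assume bounded iterates and a KL
function, whereas \cite{L} assumes the KL property at a single cluster point.

We prove the following two theorems. They contain Theorems 1 and 2 of \cite{L},
where $F$ is also assumed to be bounded from below and the KL hypothesis is
always placed on $H$.

\begin{theorem}\label{main}
Let $(x_n)$ satisfy \eqref{scheme} and \eqref{cond}; in particular, it may be
generated by PADISNO or c-PADISNO. Let $x^*$ be one of its cluster points. Suppose
that $H$ has the KL property at $(x^*,x^*)$, or that $F$ has it at $x^*$. Then
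$x^*$ is a critical point of $F$, $x_n\to x^*$, and
$\sum_n\|x_{n+1}-x_n\|<+\infty$.
\end{theorem}

\begin{theorem}\label{rates}
Suppose that the KL property in Theorem \ref{main} holds with exponent
$\theta\in[0,1)$, and write
$D_n=\max\{\|x_n-x^*\|,\|y_n-x^*\|,\|z_n-x^*\|\}$.
\begin{itemize}
\item[\rm(a)] If the hypothesis is placed on $H$, then necessarily
$\theta\ge\frac12$. Hence the finite convergence of $(F(x_n))$, $(x_n)$, $(y_n)$
and $(z_n)$, asserted for $\theta=0$ in \cite[Theorem 2(a)]{L}, holds vacuously.
\item[\rm(b)] If $\theta\le\frac12$, there are $a_1>0$ and $Q\in(0,1)$ such that,
for all large $n$,
\[F(x_n)-F(x^*)\le a_1Q^n,\qquad D_n\le a_1Q^{n/2}.\]
\item[\rm(c)] If $\theta>\frac12$, there is $a_2>0$ such that, for all large $n$,
\[F(x_n)-F(x^*)\le a_2n^{-\frac1{2\theta-1}},\qquad
 D_n\le a_2n^{-\frac{1-\theta}{2\theta-1}}.\]
\end{itemize}
\end{theorem}

\subsection{Motivating the argument}

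Write $d_n=\|x_n-x_{n-1}\|$. Let $e_n\downarrow0$ be the gap between a decreasing
energy and its limit, and let $\varphi$ be the desingularizing function. The
usual proof has to cope with a delay. The energy lost in a step controls a
subgradient at the \emph{end} of the step, while the concavity of $\varphi$ calls
for $\varphi'$ at its \emph{beginning}. One therefore links consecutive steps by
the arithmetic-geometric mean inequality, as is still done in recent frameworks
\cite{LMS,Tao}. In \cite{L} the delay leads to
\[
3d_{n+1}\le d_n+d_{n-1}+c\,\big(\varphi(e_n)-\varphi(e_{n+1})\big)
\qquad\text{and}\qquad e_{n-2}-e_n\ge c'e_n^{2\theta}.
\]
The first relation is summed inside an induction that keeps an auxiliary sequence
in a ball of $\R^m\times\R^m$. The second is implicit in $e_n$, and is solved by a
lemma quoted from elsewhere.

We remove the delay. If a step consumes a fixed fraction of $e_n$, its length is
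controlled by $\sqrt{e_n}-\sqrt{e_{n+1}}$, and no KL inequality is needed. If it
does not, then $F(x_{n+1})-F(x^*)$ lies between $e_n/2$ and $e_n$, and the KL
inequality for $F$ at $x_{n+1}$ gives information at the level $e_n/2$. With
$\psi(t)$ a multiple of $\varphi(t/2)+\sqrt t$, the two relations above are
replaced by
\[
d_{n+1}\le\psi(e_n)-\psi(e_{n+1})
\qquad\text{and}\qquad e_{n+1}\le e_n-c\,e_n^{2\theta}.
\]
The first shows that $\|x_n-x^*\|+\psi(e_n)$ cannot increase once it is small,
which proves convergence. The second is solved in one line. We need no sequence in
a product space, no uniformization, no study of the set of cluster points, and no
auxiliary lemma on real sequences.

Several ingredients are borrowed. The case distinction is adapted from Merlet and
Pierre \cite{MP}, who treat the backward Euler scheme by asking whether a step
halves the energy gap, at the cost of an additional square root; see \cite{AMPV}
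for related work on a two-step scheme. Bounding each step by a telescoping
difference is {\L}ojasiewicz's argument, in the discrete form of \cite{AMA}. The
energy is of the type used in \cite{ZK,OCBP}, and inertia is viewed as a gradient
error in \cite{KMT}. Transfers of the KL inequality from $F$ to $H$ appear in
\cite[Theorem 3.6]{LP} and \cite[Proposition 3.7]{JLL}, the latter also with a
halved argument. A {\L}ojasiewicz inequality for the objective alone is used for
smooth non-descent methods in \cite{QMLM}. Our contribution is the observation that
a single case distinction removes both the delay and the passage to $H$, for an
arbitrary $\varphi$, and yields the rates as well.

\subsection{The organization of the paper}

Section 2 lists the textbook facts that we use. Section 3 states the one-step
estimate and its two consequences, which are proved in the Appendix. Sections 4
and 5 deduce Theorems \ref{main} and \ref{rates}.

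\section{Preliminaries}

Let $h$ be a proper lower semicontinuous function on a Euclidean space, with values
in $\R\cup\{+\infty\}$. We write $\partial h$ for its limiting subdifferential, and
call $x$ \emph{critical} if $0\in\partial h(x)$. The following rules can be found
in \cite[Chapters 8 and 10]{RW}.
\begin{itemize}
\item \emph{Fermat's rule.} Every minimizer of $h$ is critical.
\item \emph{Sum rule.} If $k$ is of class $C^1$, then
$\partial(h+k)=\partial h+\nabla k$. Moreover, the subdifferential of
$(x,y)\mapsto h(x)$ is $\partial h(x)\times\{0\}$.
\item \emph{Closedness.} If $w_j\in\partial h(u_j)$, $u_j\to u$, $w_j\to w$ and
$h(u_j)\to h(u)\in\R$, then $w\in\partial h(u)$.
\end{itemize}
If $h$ is $\mu$-strongly convex with minimizer $u$, then
$h(y)\ge h(u)+\frac\mu2\|y-u\|^2$ for all $y$. By the descent lemma, or by
concavity when $\ell=0$,
\begin{equation}\label{descent}
g(y)\le g(x)+\langle\nabla g(x),y-x\rangle+\frac\ell2\|y-x\|^2
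\qquad(x,y\in\R^m).
\end{equation}

\begin{definition}[KL property and exponent]\label{KLdef}
Let $\partial h(\bar x)\ne\emptyset$. The function $h$ has the \emph{KL property}
at $\bar x$ if, for some neighborhood $U$ of $\bar x$ and some
$\eta\in(0,+\infty]$,
\begin{equation}\label{KL}
\varphi'\big(h(x)-h(\bar x)\big)\,\dist(0,\partial h(x))\ge1
\quad\text{whenever }x\in U\text{ and }0<h(x)-h(\bar x)<\eta.
\end{equation}
Here $\varphi:[0,\eta)\to[0,+\infty)$ is some continuous concave function with
$\varphi(0)=0$, of class $C^1$ with $\varphi'>0$ on $(0,\eta)$. The property holds
with \emph{exponent} $\theta\in[0,1)$ if one can take
$\varphi(t)=\frac K{1-\theta}t^{1-\theta}$ with $K>0$.
\end{definition}

\section{Abstract convergence results}

In this section $F$ is any proper lower semicontinuous function, and $(x_n)$ is
any sequence with a cluster point $x^*$ at which $F$ has the KL property, with data
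$U,\eta,\varphi$. Let $(e_n)_{n\ge N}$ be a nonincreasing real sequence with limit
$0$, let $C>0$, and put
\[r_n=\sqrt{C(e_n-e_{n+1})}.\]
We assume that, for all $n\ge N$,
\begin{itemize}
\item[(A1)] $\|x_{n+1}-x_n\|\le r_n$;
\item[(A2)] $\dist(0,\partial F(x_{n+1}))\le r_n$;
\item[(A3)] $e_n-\frac12r_n^2\le F(x_{n+1})-F(x^*)\le e_n$.
\end{itemize}
The first two conditions correspond to sufficient decrease and relative error in
\cite{ABS}. The third ties the energy to the objective, whose values need not be
monotone. Define the continuous concave function
\[\psi(t)=2C\big(\varphi(t/2)+\sqrt t\,\big),\qquad 0\le t<\eta.\]

\begin{lemma}[One step]\label{step}
Let $n\ge N$, $x_{n+1}\in U$ and $e_n<\eta$. Then
\begin{equation}\label{telescope}
\|x_{n+1}-x_n\|\le\psi(e_n)-\psi(e_{n+1}).
\end{equation}
If $e_n>0$, then also
\begin{equation}\label{alternative}
r_n\ge\min\Big\{\sqrt{e_n},\ \frac1{\varphi'(e_n/2)}\Big\}.
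\end{equation}
\end{lemma}

\begin{theorem}[Convergence]\label{absconv}
One has $x_n\to x^*$ and, for all large $n$,
\begin{equation}\label{tail}
\|x_n-x^*\|\le\sum_{k\ge n}\|x_{k+1}-x_k\|\le\psi(e_n).
\end{equation}
\end{theorem}

\begin{theorem}[Rates]\label{absrates}
Suppose that the KL property holds with exponent $\theta\in[\frac12,1)$. Then
$\|x_n-x^*\|=O(e_n^{1-\theta})$. If $\theta=\frac12$, then $e_n=O(Q^n)$ for some
$Q\in(0,1)$. If $\theta>\frac12$, then $e_n=O(n^{-1/(2\theta-1)})$.
\end{theorem}

\section{The convergence of the inertial schemes}

We return to $F=f+g$ and $d_n=\|x_n-x_{n-1}\|$. The next result does not use the KL
property.

\begin{proposition}\label{verify}
Let $(x_n)$ satisfy \eqref{scheme} and \eqref{cond}, and let $x^*$ be a cluster
point. Then $x^*$ is a critical point of $F$. Moreover, there are $N\in\N$ and $C>0$
such that
\[e_n=F(x_n)-F(x^*)+\frac p2d_n^2,\qquad n\ge N,\]
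is nonincreasing, tends to $0$, and satisfies {\rm(A1)--(A3)}.
\end{proposition}

\begin{proof}
We gather both inertial terms into the vector
\[v_n=\frac1s(y_n-x_n)+\nabla g(x_n)-\nabla g(z_n).\]
By \eqref{cond} there are $q\in(0,p)$ and $N\ge1$ such that $\|v_n\|\le qd_n$ for
$n\ge N$. From now on $n\ge N$, so that $f(x_n)$ is finite. Up to an additive
constant, the function minimized by $x_{n+1}$ is
\[M_n(y)=f(y)+\langle\nabla g(x_n)-v_n,y-x_n\rangle+\frac1{2s}\|y-x_n\|^2.\]

{\bf Step I: decrease.} By minimality, and by the $\frac1s$-strong convexity of
$M_n$ when $\kappa=2$,
\[M_n(x_{n+1})+\frac{\kappa-1}{2s}d_{n+1}^2\le M_n(x_n)=f(x_n).\]
Adding \eqref{descent} with $x=x_n$ and $y=x_{n+1}$ gives
\[
F(x_{n+1})+pd_{n+1}^2\le F(x_n)+\langle v_n,x_{n+1}-x_n\rangle
\le F(x_n)+\frac q2(d_n^2+d_{n+1}^2).
\]
With $E_n=F(x_n)+\frac p2d_n^2$ and $a=\frac{p-q}2>0$, this says that
\begin{equation}\label{energy}
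E_n-E_{n+1}\ge a(d_n^2+d_{n+1}^2).
\end{equation}

{\bf Step II: a subgradient.} Fermat's rule for $M_n$ and the sum rule give
\[
w_{n+1}:=\nabla g(x_{n+1})-\nabla g(x_n)+v_n-\frac1s(x_{n+1}-x_n)
\in\partial F(x_{n+1}).
\]
Put $b=L_g+\frac1s$. Since $q<p\le b$, we obtain from \eqref{energy} that
\begin{equation}\label{subgrad}
\|w_{n+1}\|^2\le b^2(d_n+d_{n+1})^2\le\frac{2b^2}a(E_n-E_{n+1}).
\end{equation}

{\bf Step III: the limit of the energy.} Let $x_{n+1}\to x^*$ as $n\to+\infty$ in an
infinite set $J\subseteq\N$. Lower semicontinuity and \eqref{energy} give
$-\infty<F(x^*)\le\lim_nE_n\le E_N<+\infty$. Hence $E_n-E_{n+1}\to0$, and so
$d_n$, $v_n$ and $w_n$ tend to $0$. In particular $x_n\to x^*$ along $J$ as well.
Passing to the limit in $M_n(x_{n+1})\le M_n(x^*)$ yields
$\limsup_{n\in J}f(x_{n+1})\le f(x^*)$. Together with lower semicontinuity, this
shows that $F(x_{n+1})\to F(x^*)$ along $J$. Therefore $0\in\partial F(x^*)$ by
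closedness, and $e_n=E_n-F(x^*)$ decreases to $0$.

Finally, take $C=\max\{\frac1a,\frac{2b^2}a,2+\frac pa\}$. Then \eqref{energy} gives
(A1), \eqref{subgrad} gives (A2), and (A3) follows from
\[
0\le E_n-F(x_{n+1})=(E_n-E_{n+1})+\frac p2d_{n+1}^2
\le\Big(1+\frac p{2a}\Big)(E_n-E_{n+1})\le\frac12r_n^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
By the sum rule,
\begin{equation}\label{dH}
\partial H(x,y)=\big(\partial F(x)+x-y\big)\times\{y-x\}.
\end{equation}
Thus $H(x,x)=F(x)$ and $\dist(0,\partial H(x,x))=\dist(0,\partial F(x))$. Restricted
to the diagonal, the KL inequality for $H$ at $(x^*,x^*)$ is therefore the KL
inequality for $F$ at $x^*$, with the same $\varphi$. So $F$ has the KL property at
$x^*$ under either hypothesis, and the conclusion follows from Proposition
\ref{verify} and Theorem \ref{absconv}.
\end{proof}

\section{Convergence rates for the inertial schemes}

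\begin{proof}[Proof of Theorem \ref{rates}]
{\bf (a)} Let $\|y-x^*\|=t>0$. Then $H(x^*,y)-H(x^*,x^*)=t^2/2$. Since
$0\in\partial F(x^*)$, formula \eqref{dH} gives
$\dist(0,\partial H(x^*,y))\le\sqrt2\,t$. The KL inequality for $H$ now implies
$(t^2/2)^\theta\le\sqrt2\,Kt$ for all small $t>0$, which forces
$\theta\ge\frac12$.

{\bf (b), (c)} By the proof of Theorem \ref{main}, $F$ has exponent $\theta$ at
$x^*$. If $\theta<\frac12$, it also has exponent $\frac12$, because we may take
$\eta\le1$ and $t^\theta\ge t^{1/2}$ on $(0,1)$. So we may assume that
$\theta\ge\frac12$. Since $F(x_n)-F(x^*)\le e_n$, Proposition \ref{verify} and
Theorem \ref{absrates} give the stated bounds for $F(x_n)-F(x^*)$ and for
$\|x_n-x^*\|$. The sequences $(\alpha_n)$ and $(\beta_n)$ are bounded by
\eqref{cond}, so
\[D_n=O\big(\|x_n-x^*\|+\|x_{n-1}-x^*\|\big),\]
and the bounds for $D_n$ follow after enlarging the constants.
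\end{proof}

\begin{remark}
The obstruction in (a) is the familiar one for smooth functions at minimizers (see,
for instance, \cite{BMMN}), applied in the variable $y$. The function $F$ itself
can have exponent $0$, but this does not imply finite convergence. Take $m=1$,
$f(x)=\max\{x,0\}$, $g=0$, $s=1$, $\alpha_n=\frac12$, $\beta_n=0$ and
$x_{-1}=x_0=1$. Then \eqref{cond} holds, and $x_n=2^{1-n}-1$ never reaches its limit
$-1$. Yet $F$ is constant near $-1$, so it has exponent $0$ there.
\end{remark}

\section{Conclusions}

The convergence theory of PADISNO and c-PADISNO reduces to the energy inequality
\eqref{energy}, the subgradient bound \eqref{subgrad} and the alternative
\eqref{alternative}. In the proof of Theorem \ref{main}, inertia enters only through
the bound $\|v_n\|\le qd_n$ with $q<p$. This explains why the signs of the inertial
parameters and the existence of their limits play no role. It also shows that the
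proof applies unchanged to any forward-backward method whose gradient error obeys
this bound.

\appendix
\section{Proofs of the abstract convergence results}

\begin{proof}[Proof of Lemma \ref{step}]
If $e_n=0$, then $e_{n+1}=r_n=0$, and both sides of \eqref{telescope} vanish by
(A1). Let $e_n>0$. If $r_n\ge\sqrt{e_n}$, then \eqref{alternative} holds. Otherwise
(A3) gives
\[0<e_n/2<F(x_{n+1})-F(x^*)\le e_n<\eta,\]
so \eqref{KL} applies at $x_{n+1}$. Since $\varphi'$ is nonincreasing, (A2) yields
$\varphi'(e_n/2)\,r_n\ge1$, and \eqref{alternative} holds again.

By the concavity of $\psi$, then \eqref{alternative}, and then (A1),
\[
\psi(e_n)-\psi(e_{n+1})\ge\psi'(e_n)(e_n-e_{n+1})
=\Big(\varphi'(e_n/2)+\frac1{\sqrt{e_n}}\Big)r_n^2
\ge r_n\ge\|x_{n+1}-x_n\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{absconv}]
Choose $\rho>0$ such that the ball $B(x^*,2\rho)$ lies in $U$. Increase $N$ so that
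$e_n<\eta$ and $r_n<\rho$ for $n\ge N$, and put
\[V_n=\|x_n-x^*\|+\psi(e_n),\qquad n\ge N.\]
If $V_n<\rho$, then $x_{n+1}\in U$ by (A1), and \eqref{telescope} together with the
triangle inequality gives $V_{n+1}\le V_n$. On the other hand $\liminf_nV_n=0$,
because $x^*$ is a cluster point and $\psi(e_n)\to0$. So $V_n$ falls below $\rho$, is
nonincreasing from then on, and tends to $0$. Hence $x_n\to x^*$ and
\eqref{telescope} holds for all large $n$. Summing it gives \eqref{tail}.
\end{proof}

\section{Proof of the abstract convergence rates}

\begin{proof}[Proof of Theorem \ref{absrates}]
Here $\varphi(t)=\frac K{1-\theta}t^{1-\theta}$. For large $n$ we have $e_n\le1$, and
hence $e_n^\theta\le\sqrt{e_n}\le e_n^{1-\theta}$. Thus \eqref{tail} gives
$\|x_n-x^*\|=O(e_n^{1-\theta})$. Since $x_n\to x^*$, estimate \eqref{alternative}
applies for all large $n$ with $e_n>0$, and gives
$r_n\ge\min\{1,2^{-\theta}/K\}\,e_n^\theta$. So there is $c\in(0,1)$ such that
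\[e_n-e_{n+1}\ge c\,e_n^{2\theta}\qquad\text{for all large }n,\]
the case $e_n=0$ being trivial.

If $\theta=\frac12$, this reads $e_{n+1}\le Qe_n$ with $Q=1-c$. If
$\gamma=2\theta-1>0$, we may assume that every $e_n$ is positive, as otherwise
$e_n=0$ eventually. The convexity of $t\mapsto t^{-\gamma}$ then gives, for large $n$,
\[
e_{n+1}^{-\gamma}-e_n^{-\gamma}\ge\gamma\,e_n^{-2\theta}(e_n-e_{n+1})\ge\gamma c.
\]
Summing, we obtain $e_n=O(n^{-1/\gamma})$.
\end{proof}

\end{document}
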